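# Fermion Parity of Andreev Quantum Dots in the Crossover from Class $D$III to Class $D$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nondegenerate ground state of an Andreev quantum dot can have odd fermion parity only if time reversal and spin rotation are both broken. The probability of odd parity is calculated exactly, for every matrix size, in the Gaussian Altland–Zirnbauer ensemble that connects class $D$III to class $D$. For large matrices the mean parity tends to $e^{\eta^2/64-\eta/8}E_D(\eta/4\pi)$, where $\eta$ measures the breaking of time reversal and $E_D(r)$ is the probability that a pure class-$D$ dot has an excitation gap of more than $r$ level spacings. The derivation uses an odd number of fermionic replicas, and the continuation to zero replicas is justified rigorously. The same limit is proved for non-Gaussian Hamiltonians with $D$III statistics at low energy, perturbed by a matrix with independent, identically distributed entries. Here the high levels must obey a tail condition, and the low eigenvectors must be extended unless the perturbation is Gaussian. The finite-size formula also gives the mean parity of a GUE dot with weak Gaussian pairing.

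## I. Introduction

The random-matrix theory of gapless quantum dots in contact with superconductors goes back to Altland and Zirnbauer [1]. They identified the symmetry classes $C$, $C$I, $D$ and $D$III, and connected them by a Gaussian ensemble with two parameters, $\epsilon_t$ and $\epsilon_s$, which break time reversal and spin rotation. They also showed that the levels of class $D$ behave as a free Fermi gas in front of a Neumann wall. In units of the level spacing, the correlation functions are determinants of the kernel

$$\Psi_D(\omega,\omega')=\frac2\pi\int_0^\pi\cos(\omega t)\cos(\omega' t)\,dt . \tag{1}$$

The probability of an excitation gap larger than $r$ is therefore the Fredholm determinant $E_D(r)={\rm Det}(1-\Psi_D)$ on $L^2(0,r)$. Spectral statistics has since been worked out for several crossovers among these and the chiral classes [2–4].

The excitation spectrum does not determine everything of interest. The quasiparticle frequencies of Ref. [1] come with signs, and the BCS ground state is obtained by filling the negative ones. The product of the signs is the *fermion parity* $\mathcal P$ of that state, which Kitaev expressed as the sign of a Pfaffian [5]. Statistical studies exist of the points at which $\mathcal P$ switches when a parameter is varied [6,7], and of the parity of a subsystem [8].

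A more elementary question seems to have been passed over. In three of the four classes the ground state is even with probability one, while in class $D$ it is odd half of the time. How does the probability of odd parity rise from $0$ to $1/2$?

We answer this question on the line $\epsilon_s=1$, which describes a dot with strong spin-orbit scattering pierced by a magnetic flux. For $N$ orbitals, and with the scaled parameter $\eta=4N\epsilon_t$ of Ref. [1] held fixed, we prove

$$\lim_{N\to\infty}\langle\mathcal P\rangle=\Pi(\eta):=\exp\Big(\frac{\eta^2}{64}-\frac{\eta}{8}\Big)\,E_D\Big(\frac{\eta}{4\pi}\Big). \tag{2}$$

The probability of odd parity is $(1-\langle\mathcal P\rangle)/2$. Thus a quantity that cannot be read off from the spectrum is given, throughout the crossover, by a spectral probability at its end point. The variance of the perturbation plays the part of an energy.

Equation (2) follows from a formula valid at every $N$. The odd powers of the Pfaffian retain its sign, and we shall calculate their averages and continue the exponent to zero. Such replica limits can fail [9], although they have reproduced exact results when guided by integrability [10]. In the present case a growth estimate shows that the continuation is unique.

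Section II relates parity to symmetry, and Sec. III defines the ensembles. The finite-$N$ formula is stated and derived in Sec. IV, and its two scaling limits are taken in Sec. V. In Sec. VI we give conditions under which (2) holds beyond the Gaussian model. Section VII contains our conclusions. Two estimates are deferred to appendices.

## II. Parity and Symmetry

As in Ref. [1], we consider independent quasiparticles in $N$ orbitals with spin. With the Majorana operators $\gamma_{2\alpha-1}=c_\alpha+c_\alpha^\dagger$ and $\gamma_{2\alpha}=i(c^\dagger_\alpha-c_\alpha)$, $\alpha=1,\dots,2N$, the Hamiltonian reads

$$\hat H=\frac i4\sum_{jk}X_{jk}\gamma_j\gamma_k ,$$

where $X$ is a real antisymmetric $4N\times4N$ matrix. A rotation in ${\rm SO}(4N)$ preserves the parity operator and brings $X$ to the form $\bigoplus_\alpha\omega_\alpha\, i\sigma_y$. Then $\hat H=\sum_\alpha\omega_\alpha(n_\alpha-\frac12)$, and

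$$\mathcal P=\prod_\alpha{\rm sgn}\,\omega_\alpha={\rm sgn}\,{\rm Pf}X .$$

We call the $\omega_\alpha$ the signed levels, and we put ${\rm sgn}\,0=0$.

Two orthogonal antisymmetric matrices are distinguished. The first is the generator of charge rotations, $Q=\bigoplus i\sigma_y$. The normal part of $X$ commutes with $Q$, and the pairing part anticommutes with it. The second, $K$, represents time reversal on the $\gamma_j$. Within each orbital its nonzero entries above the diagonal are $K_{13}=1$ and $K_{24}=-1$. The Hamiltonian is time-reversal invariant when $XK=-KX$. Note that ${\rm Pf}\,Q={\rm Pf}\,K=1$.

If $X$ is invertible and anticommutes with $K$, then $(X\cos\phi+K\sin\phi)^2=X^2\cos^2\phi-\sin^2\phi$ is negative definite for all $\phi$. The Pfaffian therefore does not vanish on the way from $X$ to $K$, and $\mathcal P=+1$. With spin-rotation invariance a nondegenerate ground state is a singlet, so again $\mathcal P=+1$.

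## III. Random-Matrix Ensembles

Let $G$ be antisymmetric with independent standard Gaussian entries above the diagonal. Let $J$ be orthogonal and antisymmetric with ${\rm Pf}J=1$. The parts of $G$ that commute and anticommute with $J$ are $G_\pm=(G\pm JGJ^{\rm T})/2$. For $-1\le a\le1$ we put

$$X=\sqrt{1+a}\;G_-+\sqrt{1-a}\;G_+ , \tag{3}$$

so that

$$\langle X_{ij}X_{kl}\rangle=\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk}-a\,(J_{ik}J_{jl}-J_{il}J_{jk}). \tag{4}$$

For $J=K$ and $a=1-\epsilon_t$ this is, up to the unit of energy, the correlation law of Ref. [1] at $\epsilon_s=1$. For $J=Q$ it gives different variances to the normal and pairing matrix elements, a modification proposed in the conclusions of that paper.

All admissible $J$ are conjugate under ${\rm SO}(4N)$, so the law of ${\rm Pf}X$ depends only on $a$. A single calculation therefore covers both crossovers in Table 1.

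| $a$ | $J$ | Class | Symmetry |
|---|---|---|---|
| $1$ | $K$ | $D$III | time reversal |
| $0$ | either | $D$ | none |
| $-1$ | $Q$ | $A$ (GUE) | charge conservation |

*Table 1*

We write $V(u)=\prod_{i<j}(u_j-u_i)$. At $a=1$ the levels form Kramers doublets $x_1,\dots,x_N>0$, whose joint density [1] is proportional to

$$V(x^2)^4\prod_jx_j\,e^{-x_j^2/2}. \tag{5}$$

## IV. Parity Statistics

### A. Exact Results

Our main result concerns the signed moments $M(s,a)=\langle\mathcal P\,|{\rm Pf}X|^s\rangle$ of the ensemble (3). *For all $N\ge1$, $-1\le a\le1$ and ${\rm Re}\,s\ge0$,*

$$M(s,a)=\frac{(2a)^Ng_N(s)}{Z_N}\int_{[0,1]^N}V(u)^2\prod_{j=1}^Nu_j^{1/2}\big[(1+a)^2-4au_j\big]^{(s-1)/2}du_j , \tag{6}$$

*where*

$$g_N(s)=2^{Ns}\prod_{r=1}^{2N}\frac{\Gamma(r+s/2)}{\Gamma(r)},\qquad Z_N=\int_{[0,1]^N}V(u)^2\prod_j\Big(\frac{u_j}{1-u_j}\Big)^{1/2}du_j .$$

The proof occupies Secs. IV B–IV D. Before giving it we draw three conclusions for $0<a\le1$.

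*Gap probability:* Put $s=0$ and $\kappa=(1-a)/(1+a)$, and substitute $1-(1-\kappa^2)u_j=\sin^2(\varphi_j/2)$. This gives

$$\langle\mathcal P\rangle=a^{N/2}\,(1-\kappa^2)^{-N^2}\,E_N(2\arcsin\kappa). \tag{7}$$

Here $E_N(\varphi)$ is the probability that $N$ angles in $(0,\pi)$, with joint density proportional to

$$V(\cos\varphi)^2\prod_j\cos^2(\varphi_j/2), \tag{8}$$

all exceed $\varphi$. These are the eigenphases of a uniformly distributed matrix in ${\rm O}(2N+1)$ with determinant $-1$.

*Monotonicity:* At $s=0$, the parameter $a$ enters (6) through the factors $2[b^2+2b(1-2u_j)+1]^{-1/2}$ with $b=1/a$. They decrease with $b$ for $b\ge1$. Hence the probability of odd parity rises strictly from $0$ to $1/2$ as $\epsilon_t$ goes from $0$ to $1$.

*Positivity:* The function $g_N$ is the Mellin transform of a product of independent variables $\chi_2,\chi_4,\dots,\chi_{4N}$. The right side of (6) is thus the Mellin transform of a finite positive measure. By uniqueness of the transform, ${\rm Prob}({\rm Pf}X\in I)\ge{\rm Prob}(-{\rm Pf}X\in I)$ for every Borel set $I\subset(0,\infty)$. Even parity remains at least as likely as odd parity when the product of the excitation energies is prescribed.

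### B. Odd Replicas

Let $0<a\le1$ and $\tau=(a-1)/(a+1)$. Let $Y$ be a real Gaussian $n\times n$ matrix with zero mean and

$$\langle Y_{bc}Y_{de}\rangle=\delta_{bd}\delta_{ce}+\tau\,\delta_{be}\delta_{cd}.$$

This is the real elliptic Ginibre ensemble. We claim that

$$\langle({\rm Pf}X)^n\rangle=(1+a)^{Nn}\langle(\det Y)^{2N}\rangle . \tag{9}$$

The argument is the usual one for dualities of this kind (cf. Ref. [11]). Take $J=Q$, introduce Grassmann variables $\theta_j^b$ with $b=1,\dots,n$, and form the symmetric and antisymmetric matrices

$$S_{bc}=\sum_{jk}\theta^b_jJ_{jk}\theta^c_k,\qquad U_{bc}=\sum_j\theta_j^b\theta_j^c .$$

With $\psi_\alpha=(\theta_{2\alpha-1}+i\theta_{2\alpha})/\sqrt2$ and $\bar\psi_\alpha=-i(\theta_{2\alpha-1}-i\theta_{2\alpha})/\sqrt2$ we have $\bar\psi_\alpha\psi_\alpha=\theta_{2\alpha-1}\theta_{2\alpha}$ and $\sum_\alpha\bar\psi^b_\alpha\psi^c_\alpha=\frac12(S-iU)_{bc}$. Therefore, with the same Berezin measure in both integrals,

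$$({\rm Pf}X)^n=\int d\theta\;e^{\frac12\sum\theta_j^bX_{jk}\theta_k^b},\qquad \det(\sqrt{1+a}\,Y)^{2N}=\int d\theta\;e^{\frac12\sqrt{1+a}\sum Y_{bc}(S-iU)_{bc}} .$$

By (4), the first exponent has mean square $\frac12\sum_{bc}(aS_{bc}^2-U_{bc}^2)$. The second has mean square $\frac14(1+a)\sum_{bc}[(1+\tau)S_{bc}^2-(1-\tau)U_{bc}^2]$. These expressions are equal, and so the two Gaussian averages agree. This proves (9).

### C. Evaluation of the Dual Average

Let $n=2k+1$ and $0<a<1$. In this subsection, $\propto$ means equality up to a factor that depends only on $N$ and $k$.

*Expansion in Schur functions:* Let $R$ be an $n\times n$ matrix of independent standard Gaussians. Wick's theorem gives $\langle f(Y)\rangle=\langle(e^{\tau\mathcal L/2}f)(R)\rangle$ for any polynomial $f$, where $\mathcal L=\sum_{bc}\partial_{bc}\partial_{cb}$. On symmetric polynomials of the eigenvalues $z_i$, the operator $\mathcal L$ acts as the radial Laplacian $V(z)^{-1}\sum_i\partial_{z_i}^2V(z)$. Moreover $V(z)\prod_iz_i^{2N}=\det[z_i^{2N+j}]$ with $j=0,\dots,2k$, and

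$$e^{\tau\partial_z^2/2}z^p=\sum_lc(p,l)\,z^l,\qquad c(p,p-2r)=\frac{p!\,(\tau/2)^r}{(p-2r)!\,r!}.$$

The Cauchy–Binet formula then yields

$$\langle(\det Y)^{2N}\rangle=\sum_{0\le l_0<\dots<l_{2k}}\det\big[c(2N+i,l_j)\big]_{i,j=0}^{2k}\,\langle s_l(R)\rangle ,$$

where $s_l=\det[z_i^{l_j}]/V(z)$ is a Schur function. Its average is known from the work of Sommers and Khoruzhenko [12]. It equals $\prod_j(l_j-1)!!/(j-1)!!$ if $l_j-j$ is even for every $j$, and it vanishes otherwise.

We accordingly write $l_{2j}=2\mu_j$ and $l_{2j+1}=2\nu_j+1$, where

$$0\le\mu_0\le\nu_0<\mu_1\le\nu_1<\dots\le\nu_{k-1}<\mu_k .$$

Define $b_p(\mu)=\binom p\mu\tau^{p-\mu}$ and $w(\nu)=\Gamma(\nu+\frac32)/[\Gamma(\frac32)\,\nu!]$. Then

$$c(2p,2\mu)\,(2\mu-1)!!=(2p-1)!!\;b_p(\mu),$$

$$c(2p+1,2\nu+1)\,(2\nu)!!=(2p+1)!!\;b_p(\nu)/w(\nu).$$

Since $c(p,l)=0$ for odd $p-l$, the determinant splits into an even and an odd block:

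$$\langle(\det Y)^{2N}\rangle\propto\sum_{\mu,\nu}\frac{\det[b_{N+i}(\mu_j)]_{i,j=0}^{k}\;\det[b_{N+i}(\nu_j)]_{i,j=0}^{k-1}}{\prod_jw(\nu_j)} . \tag{10}$$

*The sum over $\mu$:* Pascal's rule gives

$$b_{p+1}(\mu)-(1+\tau)b_p(\mu)=b_p(\mu-1)-b_p(\mu).$$

We use it as a row operation on the rows $i=k,\dots,1$ of the first determinant. Next we sum each column over its $\mu_j$, and add to each column all the preceding ones. Column $j<k$ is then summed over $0\le\mu\le\nu_j$, and the last column over all $\mu$.

In row $i\ge1$ the sums telescope to $-b_{N+i-1}(\nu_j)$, and to zero in the last column. The top entry of the last column is $(1+\tau)^N$. The sum over $\mu$ is therefore $(1+\tau)^N\det[b_{N+i}(\nu_j)]$, and the second determinant in (10) gets squared.

*Passage to the complement:* The matrix $[b_p(\nu)]_{p,\nu=0}^{N+k-1}$ is unitriangular, and its inverse is obtained by $\tau\to-\tau$. Let $m_1<\dots<m_N$ be the complement of $\{\nu_j\}$ in $\{0,\dots,N+k-1\}$, and put $q=\tau^2$. Jacobi's theorem on complementary minors gives

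$$\det[b_{N+i}(\nu_j)]^2=\det\Big[\binom{m_j}{i}(-\tau)^{m_j-i}\Big]^2\propto q^{\sum_jm_j-N(N-1)/2}\,V(m)^2 ,$$

where $i=0,\dots,N-1$ in the middle expression. Also $1/\prod_jw(\nu_j)\propto\prod_jw(m_j)$. Hence

$$\langle(\det Y)^{2N}\rangle\propto(1+\tau)^Nq^{-N(N-1)/2}\sum_{0\le m_1<\dots<m_N<N+k}V(m)^2\prod_jw(m_j)\,q^{m_j}. \tag{11}$$

Apart from the constant, the number of replicas now occurs only in the upper limit.

*From sums to integrals:* Truncated Meixner sums such as (11) are known to be related to Jacobi integrals [13]. A direct derivation is short. By Cauchy–Binet, the sum is the determinant of the matrix

$$D_{ij}=\sum_{m=i}^{N+k-1}w(m)\,q^m\,\frac{m!}{(m-i)!}\,\frac{\Gamma(m+j+\frac32)}{\Gamma(m+\frac32)},\qquad 0\le i,j<N .$$

We use the identity

$$(1-q)^c\sum_{r=0}^L\frac{\Gamma(r+c)}{r!}\,q^r=\frac{\Gamma(L+c+1)}{L!}\int_q^1x^L(1-x)^{c-1}dx\qquad(c>0).$$

Both sides vanish at $q=1$, and their derivatives agree by telescoping. With $r=m-i$, $c=i+j+\frac32$ and $L=N+k-1-i$ we get

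$$D_{ij}=\frac{\Gamma(N+k+j+\frac32)}{\Gamma(\frac32)\,\Gamma(N+k-i)}\;\frac{q^i}{(1-q)^{i+j+3/2}}\int_q^1x^{N-1-i}(1-x)^{i+j}\;x^k(1-x)^{1/2}dx .$$

The functions $x^{N-1-i}(1-x)^i$ form a basis of the polynomials of degree less than $N$, and so do the $(1-x)^j$. Consequently

$$\det D\propto q^{N(N-1)/2}(1-q)^{-N^2-N/2}\int_{[q,1]^N}V(x)^2\prod_jx_j^k(1-x_j)^{1/2}dx_j .$$

The substitution $x_j=1-(1-q)u_j$ cancels the power of $1-q$. Inserting $1+\tau=2a/(1+a)$ and $1-q=4a/(1+a)^2$ in (9) and (11), we arrive at

$$M(n,a)=C_n\,(2a)^N\int_{[0,1]^N}V(u)^2\prod_ju_j^{1/2}\big[(1+a)^2-4au_j\big]^kdu_j . \tag{12}$$

*Normalization:* Let $a\to1$. Then $Y=R$, and $(\det R)^2$ is a product of independent variables $\chi_1^2,\dots,\chi_n^2$. Thus $M(n,1)=2^{Nn}\prod_{i=0}^{N-1}\Gamma(n+2i+1)/(2i)!$, and

$$C_n=\frac1{I_k}\prod_{i=0}^{N-1}\frac{\Gamma(n+2i+1)}{(2i)!}.$$

Here $I_k$ is Selberg's integral [14],

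$$I_k=\int_{[0,1]^N}V(u)^2\prod_ju_j^{1/2}(1-u_j)^kdu_j=\prod_{i=0}^{N-1}\frac{\Gamma(k+1+i)\,\Gamma(i+\frac32)\,(i+1)!}{\Gamma(k+N+i+\frac32)} .$$

By the duplication formula, this explicit expression for $C_n$ is a constant multiple of $g_N(n)$. At $n=0$, $k=-\frac12$, it takes the value $1/Z_N$. Hence $C_n=g_N(n)/Z_N$, and (6) holds for $s=1,3,5,\dots$

### D. Is the Replica Limit Legitimate?

Fix $0<a<1$. Both sides of (6) are analytic for ${\rm Re}\,s>0$ and continuous for ${\rm Re}\,s\ge0$. Their agreement at the odd integers is not enough, because the moments grow factorially. We need to divide out this growth without losing control in the imaginary direction. Appendix A shows that

$$|M(s,a)|\le C\,(1+|s|)^p\,e^{c\,{\rm Re}\,s}\,|\Gamma(s+1)|^N\qquad({\rm Re}\,s\ge0), \tag{13}$$

with constants that depend only on $N$ and $a$.

The right side of (6) obeys a bound of the same form. The bracket in the integrand lies between $(1-a)^2$ and $4$. The function $g_N(s)$ is a polynomial times $2^{Ns}\Gamma(1+s/2)^{2N}$, and Euler's beta integral gives $|\Gamma(1+s/2)|^2\le|\Gamma(s+2)|$.

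Now divide the difference of the two sides by $(1+s)^pe^{cs}\Gamma(s+1)^N$, with $p$ and $c$ large enough. The quotient is bounded and analytic in the right half-plane, and it vanishes at $s=1,3,5,\dots$ The zeros $s_j$ of a nonzero function of this kind must satisfy the Blaschke condition $\sum_j{\rm Re}\,s_j/(1+|s_j|^2)<\infty$. The odd integers violate it, so the quotient vanishes identically.

This proves (6) for $0<a<1$. For $-1<a<1$ the matrix $X$ has a nondegenerate Gaussian density, and both sides are real analytic in $a$. Thus (6) holds on that whole interval. The end points follow by dominated convergence, since ${\rm Pf}X\neq0$ almost surely at $a=\pm1$.

## V. Scaling Limits

### A. Crossover from $D$III to $D$

Let $a=1-\epsilon_t$ and $4N\epsilon_t\to\eta$. The angles (8) form a determinantal process with kernel $\frac2\pi\sum_{l<N}\cos[(l+\frac12)\varphi]\cos[(l+\frac12)\varphi']$. In the variable $\omega=N\varphi/\pi$ this is a Riemann sum for (1). It converges uniformly on bounded sets, and so the Fredholm determinants converge.

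Since $N\kappa\to\eta/8$, the gap in (7) tends to $\eta/4\pi$ in these units, and the prefactor tends to $e^{\eta^2/64-\eta/8}$. This proves (2). In particular, $\Pi$ can be expressed by the Painlevé III transcendent that governs $E_D$ [15].

For small $\eta$ we use $E_D(r)=1-2r+O(r^2)$ and find

$$\frac{1-\Pi(\eta)}2=\frac{4+\pi}{16\pi}\,\eta+O(\eta^2).$$

The probability of odd parity thus starts quadratically in the amplitude of the perturbation.

For large $\eta$ we use the expansion conjectured by Dyson and proved by Ehrhardt [16],

$$\ln E_D(t/\pi)=-\frac{t^2}4-\frac t2-\frac{\ln t}8+\frac{7\ln2}{24}+\frac32\zeta'(-1)+o(1).$$

Its leading term cancels the Gaussian factor in (2), leaving

$$\Pi(\eta)\sim2^{13/24}\,e^{3\zeta'(-1)/2}\;\eta^{-1/8}e^{-\eta/4}\qquad(\eta\to\infty).$$

### B. Crossover from $A$ to $D$

Now take $J=Q$ and $a=-1+\epsilon$, with $4N\epsilon\to\eta$. The pairing variance is $\epsilon/(2-\epsilon)$ times the normal one. Equation (6) gives

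$$\frac{\langle\mathcal P\rangle}{\langle\mathcal P\rangle_{\rm GUE}}=|a|^{N/2}\Big\langle\prod_j\Big(1+\frac{\epsilon^2}{4|a|u_j}\Big)^{-1/2}\Big\rangle ,$$

where the $u_j\in[0,1]$ have density proportional to $V(u)^2$. With $u=\sin^2(\varphi/2)$ they form a determinantal process with the Legendre kernel

$$\sqrt{\sin\varphi\sin\varphi'}\,\sum_{l<N}(l+\tfrac12)P_l(\cos\varphi)P_l(\cos\varphi').$$

Put $\omega=N\varphi/\pi$. By the Mehler–Heine formula $P_l(\cos(z/l))\to J_0(z)$ [17], the kernel converges uniformly on bounded sets to $\sqrt{\omega\omega'}\int_0^\pi tJ_0(\omega t)J_0(\omega't)\,dt$. This is the kernel of the chiral GUE without zero modes. The average of the product over $\omega_j\le L$ therefore converges for every $L$.

Bernstein's inequality $P_l(\cos\varphi)^2\sin\varphi\le2/\pi l$ [17] bounds the density of the $\omega_j$ uniformly in $N$. Since $u\ge(\omega/N)^2$, the factors with $\omega_j>L$ change the average by $O(1/L)$, uniformly in $N$ and also in the limit. We conclude that

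$$\lim_{N\to\infty}\frac{\langle\mathcal P\rangle}{\langle\mathcal P\rangle_{\rm GUE}}=e^{-\eta/8}\Big\langle\prod_j\Big[1+\Big(\frac{\eta}{4\pi\omega_j}\Big)^2\Big]^{-1/2}\Big\rangle_{\rm chGUE}. \tag{14}$$

## VI. Universality

The parity involves every level of the dot, so it is not obvious that $\Pi$ depends only on the low-energy statistics. We now show that it does, under the following assumptions.

For each $N$, let $X_0$ be a random invertible real antisymmetric matrix that anticommutes with $K$, with doublets $0<x_1\le\dots\le x_N$. Put $T_n=\sum_{j>n}x_j^{-2}$.

(a) *The low levels have $D$III statistics.* For every $n$, the vector $(x_1,\dots,x_n)$ has the same limiting law as for the Gaussian matrix $\sqrt{2N}\,G_-/\pi$, whose doublets have unit spacing. This limit exists and has $x_1>0$, by (5) and the hard-edge theorem for Laguerre ensembles [18].

(b) *The high levels do not accumulate.* For every $\delta>0$, $\lim_{n}\limsup_N{\rm Prob}(T_n>\delta)=0$.

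(c) *The perturbation is generic.* The antisymmetric matrix $B$ is independent of $X_0$. Its entries above the diagonal are independent, with one fixed law of mean zero and variance one. If that law is not Gaussian, then for every $n$ the largest diagonal entry of the projector on the $4n$ eigenvectors of $X_0$ nearest to zero tends to zero in probability.

*Under (a)–(c), for every fixed $v>0$,*

$$\lim_{N\to\infty}\big\langle{\rm sgn}\,{\rm Pf}(X_0+vB)\big\rangle=\Pi(4\pi^2v^2). \tag{15}$$

We first show that the limit is the same for all such models, and then evaluate it in the Gaussian one.

*Removal of the high levels:* Since ${\rm Pf}X_0>0$, there is an $O\in{\rm SO}(4N)$ with $O^{\rm T}X_0O=\bigoplus_\alpha\xi_\alpha\,i\sigma_y$ and $\xi=(x_1,x_1,x_2,x_2,\dots)$. Put $\tilde B=O^{\rm T}BO$. The parity is the sign of

$$F=\frac{{\rm Pf}(X_0+vB)}{{\rm Pf}X_0}=\sum_{\Sigma\subset\{1,\dots,2N\}}\frac{v^{|\Sigma|}\,{\rm Pf}\tilde B_\Sigma}{\prod_{\alpha\in\Sigma}\xi_\alpha}, \tag{16}$$

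where $\tilde B_\Sigma$ is the principal submatrix formed by the $2\times2$ blocks with indices in $\Sigma$. Let $F_n$ be the partial sum over $\Sigma\subset\{1,\dots,2n\}$.

Fix $X_0$. If $B$ is Gaussian, then $\tilde B$ has the law of $G$. The ${\rm Pf}\tilde B_\Sigma$ are then orthogonal, with mean square $(2|\Sigma|-1)!!=\langle g^{2|\Sigma|}\rangle$, where $g$ is a standard Gaussian variable.

The same holds for every $B$ allowed by (c). Indeed, ${\rm Pf}\tilde B_\Sigma$ is a linear combination of principal Pfaffians of $B$. It is thus multilinear in the independent entries, and second moments of multilinear polynomials involve only means and variances. Therefore

$$\langle(F-F_n)^2\rangle_B=\Big\langle\prod_{j\le N}\Big(1+\frac{v^2g^2}{x_j^2}\Big)^2-\prod_{j\le n}\Big(1+\frac{v^2g^2}{x_j^2}\Big)^2\Big\rangle_g\le2v^2T_n\Big\langle g^2\prod_{j\le N}\Big(1+\frac{v^2g^2}{x_j^2}\Big)^2\Big\rangle_g . \tag{17}$$

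By (b) we can fix $m$ such that $8v^2T_m\le1$ with probability as close to one as we wish, for all large $N$. On this event the last product is at most $(1+v^2g^2/x_1^2)^{2m}e^{g^2/4}$. The average over $g$ is then finite, and it is bounded in probability by (a). Chebyshev's inequality and (b) now give

$$\lim_n\limsup_N{\rm Prob}(|F-F_n|>\delta)=0 . \tag{18}$$

*The low levels:* For fixed $n$, the upper left $4n\times4n$ block of $\tilde B$ becomes standard Gaussian and independent of $X_0$. This is exact for Gaussian $B$. Otherwise, a fixed linear combination of its entries has the form $\sum_{i<j}c_{ij}B_{ij}$, with $\sum c_{ij}^2$ constant. Each $|c_{ij}|$ is bounded by a constant times the largest diagonal entry of the projector in (c), so Lindeberg's theorem applies conditionally on $X_0$.

Together with (a), this shows that $F_n$ converges in law to the variable $F_n^\infty$ built in the same way from the limiting $D$III levels and an independent infinite Gaussian matrix.

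By (a) and (b), the limiting levels satisfy $\sum_jx_j^{-2}<\infty$ almost surely. Given these levels, (17) shows that $F_n^\infty$ converges in mean square to a variable $F^\infty$ of mean one. In view of (18), $F$ converges in law to $F^\infty$, whose law does not depend on the model.

*Absence of an atom at zero:* Fix the limiting levels and enumerate the Gaussian entries. For every $r$, the variable $F^\infty$ is a multilinear polynomial in the first $r$ entries, with coefficients that depend on the others. Up to a null set, it vanishes only when all these coefficients vanish.

The event $F^\infty=0$ is therefore independent of the first $r$ entries for every $r$, and has probability zero or one. Since $F^\infty$ has mean one, the probability is zero. It follows that $\langle{\rm sgn}F\rangle\to\langle{\rm sgn}F^\infty\rangle$.

*Identification of the limit:* Take $X_0=\sqrt{2N}\,G_-/\pi$ and Gaussian $B$. Conditions (a) and (c) hold by definition, and (b) is verified in Appendix B. Up to a positive factor, $X_0+vB$ has the law (3) with $(1-a)/a=\pi^2v^2/N$. Thus $4N(1-a)\to4\pi^2v^2$, and (15) follows from Sec. V A.

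## VII. Conclusions

We have calculated the mean ground-state parity, and all signed moments of the Pfaffian, in a Gaussian ensemble that runs from class $D$III through class $D$ to the GUE. Near the time-reversal invariant end the mean parity is an elementary factor times the gap probability of class $D$. This function describes every model that meets the conditions of Sec. VI. Near the GUE end, the suppression of the mean parity by pairing is given by an average over the chiral GUE.

Several questions remain. (i) Our formula assumes that spin-rotation invariance is maximally broken. The crossover from $C$ to $D$ and the interior of the $(\epsilon_s,\epsilon_t)$ plane are not covered. (ii) Conditions (a)–(c) have to be checked for any given microscopic model. (iii) We have ignored the charging energy, which competes with pairing and can favor an odd ground state. (iv) Equation (7) was obtained by calculation, and we know of no construction that maps the parity of the dot to a gap in the spectrum of an orthogonal matrix.

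A last remark concerns the integral (6) at $s=0$. It is a Hankel determinant, and the same determinant appears as an auxiliary quantity in Ehrhardt's proof of Dyson's expansion, together with the change of variables that leads to (7) (Proposition 4.3 of Ref. [16]). Equation (6) shows that, up to the factor $a^N$, this determinant is the mean fermion parity of an Andreev quantum dot.

## Appendix A: Growth of the Signed Moments

We prove (13) by the method that Mehta and Pandey introduced for the Wigner–Dyson crossovers [19]. Let $0<a<1$ and $t=1-a$. In law, $X=X_0+\sqrt t\,G'$, where $X_0=\sqrt{2a}\,G_-$ and $G'$ is an independent copy of $G$.

For matrices $X_\xi$ and $X_\omega$ with signed levels $\xi$ and $\omega$, Harish-Chandra's formula [20] reads

$$\int_{{\rm SO}(4N)}e^{-\frac12{\rm Tr}\,X_\xi OX_\omega O^{\rm T}}dO={\rm const}\times\frac{\det[\cosh\omega_i\xi_j]+\det[\sinh\omega_i\xi_j]}{V(\omega^2)\,V(\xi^2)} .$$

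The Jacobian for the signed levels is $V(\omega^2)^2$. Since $\mathcal P$ is odd in every $\omega_i$, only the second determinant contributes to its average. For a symmetric function $\Phi$ of the $|\omega_i|$ with polynomial growth, and for a fixed matrix $X_0$ with signed levels $\xi$, we get

$$\langle\mathcal P\Phi\rangle_{G'}=\frac{\rm const}{V(\xi^2)}\int_{\mathbb R_+^{2N}}\Phi\,V(\omega^2)\det[f(\omega_i,\xi_j)]\,d\omega ,$$

where $f(\omega,\xi)=e^{-(\omega^2+\xi^2)/2t}\sinh(\omega\xi/t)$.

By Sec. II, the signed levels of our $X_0$ can be taken as $(x_1,x_1,\dots,x_N,x_N)$ with $x_j>0$. In this confluent limit

$$\frac{\det[f(\omega_i,\xi_j)]}{V(\xi^2)}\to\frac{\det[f(\omega_i,x_j),\ \partial_xf(\omega_i,x_j)]}{V(x^2)^4\prod_j2x_j}.$$

The denominator cancels against the density (5), rescaled by $\sqrt a$. De Bruijn's formula [21] then performs the integration over the $x_j$:

$$\langle\mathcal P\Phi\rangle=c_N\int_{\mathbb R_+^{2N}}\Phi\,V(\omega^2)\,{\rm Pf}[\Lambda(\omega_i,\omega_j)]\,d\omega , \tag{A1}$$

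$$\Lambda(\omega,\omega')=\int_0^\infty e^{-x^2/2a}\big[f(\omega,x)\,\partial_xf(\omega',x)-\partial_xf(\omega,x)\,f(\omega',x)\big]dx .$$

All integrals converge absolutely, $c_N\ne0$, and $\Lambda$ does not depend on $N$. Taking $\Phi=\prod_i\omega_i^s$ and expanding $V(\omega^2)=\det[\omega_j^{2i}]$, we obtain

$$M(s,a)=(2N)!\,c_N\,{\rm Pf}[m_{ij}(s)]_{i,j=0}^{2N-1},\qquad m_{ij}(s)=\iint\omega^{s+2i}\,\omega'^{\,s+2j}\,\Lambda(\omega,\omega')\,d\omega\,d\omega' .$$

There is no need to evaluate $m_{ij}$. Equation (A1) for $N=1$ identifies $2c_1m_{ij}(s)$ with the average $\langle\mathcal P\,|{\rm Pf}X|^sh_{ij}\rangle$ in the $4\times4$ ensemble, where

$$h_{ij}=\frac{\omega^{2i}\omega'^{\,2j}-\omega^{2j}\omega'^{\,2i}}{\omega'^{\,2}-\omega^2}.$$

The function being averaged is homogeneous of degree $2(s+i+j-1)$ in the six independent Gaussian entries of $G$. In polar coordinates the radial integral equals $2^{s+i+j+1}\Gamma(s+i+j+2)$. The angular integral is bounded by $Ce^{c\,{\rm Re}\,s}$, because ${\rm Pf}X$ and $h_{ij}$ are bounded on the unit sphere. Hence, with new constants,

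$$|m_{ij}(s)|\le C\,(1+|s|)^{i+j+1}e^{c\,{\rm Re}\,s}\,|\Gamma(s+1)| .$$

Every term of the Pfaffian is a product of $N$ such entries, and (13) follows.

## Appendix B: High Levels of the Gaussian Ensemble

We verify condition (b) for $X_0=\sqrt{2N}\,G_-/\pi$. The spectrum does not depend on the choice of $J$. With $J=Q$ the Hamiltonian consists of pairing only. The $x_j$, each taken twice, are then the singular values of an antisymmetric $2N\times2N$ matrix $\Delta$, whose independent entries are complex Gaussians of mean square $\sigma^2=2N/\pi^2$.

Append $2n$ rows of independent entries of the same kind, and call the result $\Delta'$. This adds a positive matrix of rank $2n$ to $\Delta^\dagger\Delta$. By interlacing,

$$2T_n\le{\rm Tr}(\Delta'^\dagger\Delta')^{-1}=\sum_{\alpha=1}^{2N}d_\alpha^{-2},$$

where $d_\alpha$ is the distance of column $\alpha$ of $\Delta'$ from the span of the other columns.

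Deleting row $\alpha$ can only decrease $d_\alpha$. After this deletion, column $\alpha$ has $2N-1+2n$ independent entries and is independent of the other $2N-1$ columns. Thus $d_\alpha^2/\sigma^2$ dominates a sum of $2n$ independent exponential variables of mean one. The inverse of such a sum has mean $1/(2n-1)$. We obtain

$$\langle T_n\rangle\le\frac{\pi^2}{2(2n-1)}$$

for all $N$, and (b) follows by Markov's inequality.
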